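# THE SMOOTHED COMPLEXITY OF A UNIFIED PHASE I – PHASE II METHOD FOR NONCONVEX SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak and He proved that their unified method of feasible directions converges linearly on strongly convex, strictly feasible problems. We show that a small random perturbation can replace both hypotheses. We add one random linear term to all the functions and one random constant to the constraints, and assume only Lipschitz continuous gradients and a bounded level set of the constraint violation. The expected number of iterations at which the optimality function is below $-\varepsilon$ is then at most a polynomial times $W\log(1/\varepsilon)$, even if the starting point is chosen after the perturbation. Here $W$ is a volume ratio determined by a matrix $Q$ which bounds the negative curvature of all the functions. The bound is polynomial when $Q$ has bounded rank, and it does not depend on the number of constraints. For cubes and diagonal $Q$, with entries above a small threshold, $W$ is a determinant, and the bound is attained as $\varepsilon\to0$, up to polynomial factors, for the worst starting point. The main tool is a quantitative Sard theorem for weakly convex functions.

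## KEY WORDS

semi-infinite optimization, method of feasible directions, smoothed analysis, Sard's theorem, linear convergence.

## 1. INTRODUCTION

Phase I – phase II methods of feasible directions [Pol.1, Pol.2] can be started at any point, feasible or not, of the problem

$$\min\{\,\psi^0(x)\mid \psi^j(x)\le 0,\ j=1,\dots,m\,\},\qquad \psi^j(x)=\max_{y\in Y_j}\phi^j(x,y),\quad x\in\mathbb R^n. \tag{1.1}$$

Their progress is measured by an optimality function $\theta\le0$, which vanishes at stationary points. Extending the analysis of methods of centers in [Pir.1], Polak and He [Pol.2] established a linear rate for their unified method when every $\phi^j(\cdot,y)$ is strongly convex and a strictly feasible point exists. They also observed more than this theory predicts. On Wong's problem, whose cost has one nonconvex term, $-\theta$ decayed almost geometrically, though not monotonically.

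A worst case analysis cannot explain such behavior. Already in two variables, the number of evaluations needed to find an $\varepsilon$-stationary point grows as a power of $1/\varepsilon$ [Vav.1, Bub.1], and computing an approximate Karush–Kuhn–Tucker (KKT) point is complete for PPAD $\cap$ PLS [Fea.1]. We therefore use the smoothed analysis of Spielman and Teng [Spi.1], and apply the unmodified method to

$$\mathbf P(v,b):\quad\min\{\,\psi^0(x)-\langle v,x\rangle\mid \psi^j(x)-\langle v,x\rangle\le b,\ j=1,\dots,m\,\}, \tag{1.2}$$

where $v$ is uniformly distributed in a small convex body $V$, and $b$ in a small interval.

Suppose that the initial level set of the constraint violation lies in the interior of a convex body $X$. Suppose also that, on $X$, the gradients are Lipschitz continuous and all the functions $\phi^j(x,y)+\frac12\langle x,Qx\rangle$ are convex in $x$. (Some $Q\succeq0$ always has this property.) Our main result, Theorem 4.1, bounds the expected number of iterations with $\theta<-\varepsilon$ by

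$$\text{polynomial}\ \times\ W\ \times\ \log(1/\varepsilon),\qquad W\triangleq\frac{\operatorname{vol}(V+2QX)}{\operatorname{vol}(V)}. \tag{1.3}$$

No constraint qualification, second order condition, or smoothness in $y$ is needed, and the problem need not be feasible. The factor $W$ equals 1 for convex problems. It is polynomial when $Q$ has bounded rank; in Wong's problem, rank one suffices. Under the same hypotheses we obtain a steering theorem (Theorem 4.2) and almost sure R-linear convergence of the iterates (Theorem 4.3). Theorem 5.1 shows that $W$ is the correct factor for cubes and diagonal $Q$ with entries above a small threshold, when the starting point may depend on the perturbation. As in [Pol.2], we count iterations in which the maxima and the search direction are computed exactly.

Two lines of earlier work are closest to ours. The first is qualitative. Almost every linear perturbation gives nondegenerate critical points on sets of positive reach [Fu.1] and, in a different sense, for lower-$C^2$ functions [Dru.1]. For semi-algebraic data, second order conditions and constraint qualifications are generic [Dru.2, Bol.1]. These results give no bound on the number of iterations.

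The second line is quantitative. Polynomial smoothed bounds are known for first order methods on matrix games [Ana.1] and for the minimization of low rank quasi-concave functions over integral polytopes [Kel.1]. Cortild and Cartis [Cor.1] give smoothed bounds for standard first and second order methods, including gradient methods on convex functions. Random linear terms are also used in discrete optimization [Bei.1] and in stochastic convex optimization [Are.1]. We know of no earlier bound of the form (1.3) for nonconvex constraints.

Our proof estimates the measure of the set of nearly critical values, a notion due to Yomdin [Yom.1]. His estimates require an order of differentiability which grows with $n$, and for a fixed function this is unavoidable [Whi.1]. We show that averaging over $v$ removes the need for it. The argument uses the Moreau envelope and Minty's parametrization of a monotone graph [Min.1].

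## 2. PRELIMINARY RESULTS

Throughout, the sets $Y_j$ are compact, and $\phi^j$ and $\nabla_x\phi^j$ are continuous on $\mathbb R^n\times Y_j$. Let $\psi\triangleq\max_{1\le j\le m}\psi^j$. For any function $\Phi$ we write $\Phi_v(x)\triangleq\Phi(x)-\langle v,x\rangle$. The cost and constraint functions of $\mathbf P(v,b)$ are

$$f\triangleq\psi^0_v,\qquad g\triangleq\psi_v-b,\qquad\text{and we set}\quad g_+\triangleq\max\{0,g\}. \tag{2.1}$$

We denote the closed Euclidean ball by $B(x,\rho)$, and the Lebesgue measure of $S\subset\mathbb R$ by $|S|$. For a symmetric matrix $A\succeq0$, we let $\|x\|_A^2\triangleq\langle x,Ax\rangle$.

**Assumption 2.1 :** The sets $X,V\subset\mathbb R^n$ are compact and convex, with $0\in X\subset B(0,R)$ and $B(0,\sigma)\subset V$, where $0<\sigma\le R$. The pair $(v,b)$ is uniformly distributed in $V\times[-\tau,\tau]$, with $\tau>0$. There exist $L\ge1$, $G>0$ and a symmetric matrix $Q\succeq0$ such that, for $j=0,\dots,m$ and all $y\in Y_j$,

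(i) $\nabla_x\phi^j(\cdot,y)$ is Lipschitz continuous on $X$ with constant $L$;

(ii) $\|\nabla_x\phi^j(x,y)-v\|\le G$ for all $x\in X$ and $v\in V$;

(iii) $\phi^j(\cdot,y)+\frac12\|\cdot\|_Q^2$ is convex on $X$. ■

Note that (i) implies (iii) with $Q=LI$. With $W$ as in (1.3), we define

$$K\triangleq1600\,n^3\,(R/\sigma)\,W. \tag{2.2}$$

**Proposition 2.1 :** Let $q_1\ge\dots\ge q_n$ be the eigenvalues of $Q$, and let $q_{n+1}=0$. Then, for $d=0,\dots,n$,

$$W\le(1+4nRq_1/\sigma)^d\,\exp(1+2nRq_{d+1}/\sigma). \tag{2.3}$$

**Proof :** The set $2QX$ lies in the sum of $B(0,2Rq_{d+1})$ and a $d$-dimensional ball of radius $2Rq_1$. The latter is covered by at most $(1+4nRq_1/\sigma)^d$ balls of radius $\sigma/n$. Hence $V+2QX$ is covered by the same number of translates of $(1+1/n+2Rq_{d+1}/\sigma)V$. ■

We call $\Phi:X\to\mathbb R$ *$Q$-convex* if it is continuous and $\Phi+\frac12\|\cdot\|_Q^2$ is convex. The functions $\psi^j$ are $Q$-convex. The property is preserved by finite maxima, by convex combinations, and by the addition of affine functions.

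**Definition 2.1 :** Let $\delta\ge0$. A point $x\in X$ is *$\delta$-critical* for $\Phi$ if there is a $w$, with $\frac12\|w\|^2\le\delta$, such that

$$\Phi(x')\ge\Phi(x)-\delta+\langle w,x'-x\rangle-\tfrac12\|x'-x\|_Q^2,\quad\forall\,x'\in X. \tag{2.4a}$$

The set of *nearly critical values* of $\Phi_v$ is

$$C_\delta(\Phi,v)\triangleq\{\,c\in\mathbb R\mid |c-\Phi_v(x)|\le\delta\ \text{ for some $x$ which is $\delta$-critical for }\Phi_v\,\}. \tag{2.4b}$$ ■

These sets increase with $\delta$. By compactness, the relation $c\in C_\delta(\Phi,v)$ is preserved under limits in $(c,\delta,v)$ and uniform limits in $\Phi$. This justifies the uses of Fubini's theorem below.

Let $\eta\triangleq\sigma/(2nR)$, $A\triangleq Q+\eta I$, and $\|z\|_*\triangleq\|z\|_{A^{-1}}$. For a $Q$-convex function $\Phi$ and $z\in\mathbb R^n$, we define

$$U(z)\triangleq\max_{x\in X}\{\,\langle z,x\rangle-\Phi(x)-\|x\|_A^2\,\}. \tag{2.5a}$$

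The maximizer $p(z)$ is unique, and hence $\nabla U=p$. We also define

$$a(z)\triangleq z-2Ap(z), \tag{2.5b}$$

$$H_v(z)\triangleq\tfrac14\|z-v\|_*^2-U(z)=\min_{x'\in X}\{\,\Phi_v(x')+\|x'-\tfrac12A^{-1}(z-v)\|_A^2\,\}. \tag{2.5c}$$

Thus $\nabla H_v(z)=\frac12A^{-1}(a(z)-v)$.

**Lemma 2.1 :** Suppose that $\Phi$ is $Q$-convex. Then

(i) $\|a(z)-a(z')\|_*\le\|z-z'\|_*$ for all $z,z'$.

(ii) If $x$ is $\delta$-critical for $\Phi_v$, $z_0=v+2Ax$, and $s=(2\delta/\eta)^{1/2}$, then

$$0\le\Phi_v(x)-H_v(z_0)\le s^2,\qquad\|a(z_0)-v\|_*=2\|p(z_0)-x\|_A\le5s. \tag{2.6}$$

**Proof :** (i) The function $\Phi+\|\cdot\|_A^2$ is strongly convex with modulus 1 in the norm $\|\cdot\|_A$. Hence $p=p(z)$ and $p'=p(z')$ satisfy $\langle z-z',p-p'\rangle\ge\|p-p'\|_A^2$. Therefore

$$\|a(z)-a(z')\|_*^2=\|z-z'\|_*^2-4\langle z-z',p-p'\rangle+4\|p-p'\|_A^2\le\|z-z'\|_*^2.$$

(ii) The vector $w$ in (2.4a) satisfies $\|w\|_*\le s$, and $\delta\le s^2/2$ because $\eta\le1$. Since $Q\preceq A$, for $x'\in X$ and $r=\|x'-x\|_A$ we obtain

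$$\Phi_v(x')+r^2\ \ge\ \Phi_v(x)-\tfrac12s^2-sr+\tfrac12r^2\ \ge\ \Phi_v(x)-s^2. \tag{2.7}$$

The minimum of the left hand side is $H_v(z_0)$. It is at most $\Phi_v(x)$, and it is attained at $x'=p(z_0)$. This proves the first claim. It also shows that $r^2-2sr-s^2\le0$ at $x'=p(z_0)$, so that $r\le(1+\sqrt2)s\le 5s/2$. Finally, $a(z_0)-v=2A(x-p(z_0))$. ■

We can now prove the quantitative Sard theorem.

**Theorem 2.1 :** Suppose that $X$, $V$ and $v$ are as in Assumption 2.1, and that $\Phi$ is $Q$-convex. Then

$$\mathbb E\,|C_\delta(\Phi,v)|\le K\delta,\quad\forall\,\delta>0. \tag{2.8}$$

**Proof :** Let $s=(2\delta/\eta)^{1/2}$, and consider the ellipsoids

$$E=\{\,z\mid\|z\|_*\le5ns\,\},\qquad E'=(1+1/n)E.$$

We have taken the radius to be $n$ times the error in (2.6) so that $\operatorname{vol}(E')\le e\operatorname{vol}(E)$.

Let $c\in C_\delta(\Phi,v)$, let $x$ be a corresponding $\delta$-critical point, and let $z_0=v+2Ax$. By Lemma 2.1, every $z\in z_0+E$ satisfies $\|a(z)-v\|_*\le5(n+1)s$. Integrating $\nabla H_v$ from $z_0$ to $z$, we find that

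$$|H_v(z)-H_v(z_0)|\le\tfrac12\cdot5(n+1)s\cdot5ns\le25n^2s^2.$$

Since $|c-H_v(z_0)|\le\delta+s^2\le2s^2$, every $z\in z_0+E$ satisfies

$$a(z)-v\in E',\qquad|c-H_v(z)|\le27n^2s^2. \tag{2.9a}$$

For fixed $v$, we compute in two ways the measure of the set of pairs $(z,c)$ satisfying (2.9a). This gives

$$\operatorname{vol}(E)\,|C_\delta(\Phi,v)|\le54n^2s^2\operatorname{vol}\{\,z\mid a(z)-v\in E'\,\}. \tag{2.9b}$$

Next, $z\in a(z)+2AX$ for every $z$, by (2.5b). Substituting $w=a(z)-v$ for $v$, we obtain

$$\int_V\operatorname{vol}\{\,z\mid a(z)-v\in E'\,\}\,dv=\int_{E'}\operatorname{vol}\{\,z\mid a(z)\in w+V\,\}\,dw\le\operatorname{vol}(E')\operatorname{vol}(V+2AX). \tag{2.9c}$$

Since $2\eta X\subset V/n$ and $0\in X$, we have $V+2AX\subset(1+1/n)(V+2QX)$. Hence $\operatorname{vol}(V+2AX)\le eW\operatorname{vol}(V)$. Combining this with (2.9b-c), we conclude that

$$\mathbb E\,|C_\delta(\Phi,v)|\le54e^2n^2s^2W=216e^2n^3(R/\sigma)W\delta\le K\delta.$$ ■

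Since $b$ is independent of $v$ and has density at most $1/(2\tau)$, we get the following result.

**Corollary 2.1 :** For any fixed $Q$-convex function $\Phi$, any $u\in\mathbb R$ and any $\delta>0$,

$$\operatorname{Prob}\{\,b+u\in C_\delta(\Phi,v)\,\}\le K\delta/(2\tau). \tag{2.10}$$ ■

## 3. THE ALGORITHM

We recall the unified method of [Pol.2], as applied to $\mathbf P(v,b)$. Let $\tilde\phi^0=\phi^0-\langle v,\cdot\rangle$, and let $\tilde\phi^j=\phi^j-\langle v,\cdot\rangle-b$ for $j\ge1$. Given a steering parameter $\gamma>0$, let

$$F_x(x')\triangleq\max\{\,f(x')-f(x)-\gamma g_+(x),\ g(x')-g_+(x)\,\}. \tag{3.1}$$

The first order data at $x$ are collected in two compact convex sets:

$$S_0(x)\triangleq\operatorname{co}\{\,(f(x)+\gamma g_+(x)-\tilde\phi^0(x,y),\ \nabla_x\tilde\phi^0(x,y))\mid y\in Y_0\,\}, \tag{3.2a}$$

$$S_1(x)\triangleq\operatorname{co}\{\,(g_+(x)-\tilde\phi^j(x,y),\ \nabla_x\tilde\phi^j(x,y))\mid j\ge1,\ y\in Y_j\,\}. \tag{3.2b}$$

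The optimality function is

$$\theta(x)\triangleq\min_{h\in\mathbb R^n}\ \max_{(c,w)\in S_0(x)\cup S_1(x)}\{\,-c+\langle w,h\rangle+\tfrac12\|h\|^2\,\}, \tag{3.3}$$

and the search direction $h(x)$ is the minimizer. We write $\delta(x)\triangleq-\theta(x)$.

By the minimax theorem, $\delta(x)$ is the minimum of $c+\frac12\|w\|^2$ over the convex hull of $S_0(x)\cup S_1(x)$, and $h(x)=-w$ at a minimizer. Moreover, $\delta(\cdot)$ is continuous (see [Pol.2], Lemma 2.1 and Proposition 2.3). Hence, for each $x$, we can fix $\mu=\mu(x)\in[0,1]$ and $(c_k,w_k)\in S_k(x)$, $k=0,1$, such that

$$h(x)=-\mu w_0-(1-\mu)w_1,\qquad\delta(x)=\mu c_0+(1-\mu)c_1+\tfrac12\|h(x)\|^2. \tag{3.4}$$

A feasible point with $\delta(x)=0$ and $\mu>0$ is a KKT point, with multiplier $(1-\mu)/\mu$.

**Algorithm 3.1 (Polak–He) :**

*Parameters :* $\gamma>0$ and $\alpha,\beta\in(0,1)$.

*Data :* $x_0\in\mathbb R^n$, $i=0$.

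*Step 1 :* Solve (3.3) at $x_i$ to obtain $\theta(x_i)$ and $h(x_i)$.

*Step 2 :* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that $F_{x_i}(x_i+\lambda h(x_i))\le\alpha\lambda\theta(x_i)$.

*Step 3 :* Let $x_{i+1}=x_i+\lambda_ih(x_i)$, increase $i$ by one, and return to Step 1. ■

**Lemma 3.1 :** Suppose that Assumption 2.1 holds. Let $x\in X$, $\delta=\delta(x)$ and $\mu=\mu(x)$. Then

(i) $\frac12\|h(x)\|^2\le\delta\le\frac12G^2$, $\ \mu\gamma g_+(x)\le\delta$, and $(1-\mu)(g_+(x)-g(x))\le\delta$.

(ii) The point $x$ is $\delta$-critical for $F_x$ and for $\mu f+(1-\mu)g$.

(iii) If $\mu\le\frac12$, then $x$ is $(2\delta+4G^2\mu^2)$-critical for $\psi_v$.

**Proof :** (i) We have $c_0\ge\gamma g_+(x)\ge0$ and $c_1\ge g_+(x)-g(x)\ge0$, so the lower bounds on $\delta$ follow from (3.4). One of the sets $S_k(x)$ contains a pair $(0,w)$, and hence $\delta\le\frac12G^2$.

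(ii) By Assumption 2.1(iii), for all $x'\in X$,

$$f(x')-f(x)-\gamma g_+(x)\ge-c_0+\langle w_0,x'-x\rangle-\tfrac12\|x'-x\|_Q^2, \tag{3.5a}$$

$$g(x')-g_+(x)\ge-c_1+\langle w_1,x'-x\rangle-\tfrac12\|x'-x\|_Q^2. \tag{3.5b}$$

Add these inequalities with weights $\mu$ and $1-\mu$. The resulting left hand side is at most $F_x(x')=F_x(x')-F_x(x)$. It is also at most $\mu(f(x')-f(x))+(1-\mu)(g(x')-g(x))$. Thus (2.4a) holds for both functions, with $w=-h(x)$.

(iii) Here $c_1\le2\delta$. Since $w_1=-h(x)+\mu(w_1-w_0)$, we have $\|w_1\|\le(2\delta)^{1/2}+2G\mu$, and so $\frac12\|w_1\|^2\le2\delta+4G^2\mu^2$. The claim follows from (3.5b). ■

We call $x_0$ *admissible* for $(v,b)$ if the set $\{\,x\in\mathbb R^n\mid g(x)\le g_+(x_0)\,\}$ lies in the interior of $X$. A *run* is a sequence constructed by Algorithm 3.1 from an admissible point. Along a run we write $\delta_i=\delta(x_i)$ and $\mu_i=\mu(x_i)$. Let $\kappa\triangleq\alpha\beta/L$. The next lemma is a local form of the step size estimate in [Pol.2].

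**Lemma 3.2 :** Suppose that Assumption 2.1 holds. Then every run lies in $X$, and satisfies $\|x_{i+1}-x_i\|\le(2\delta_i)^{1/2}$ and

$$g(x_{i+1})\le g(x_i)-\kappa\delta_i\qquad\text{if }g(x_i)>0, \tag{3.6a}$$

$$f(x_{i+1})\le f(x_i)-\kappa\delta_i,\quad g(x_{i+1})\le0\qquad\text{if }g(x_i)\le0. \tag{3.6b}$$

**Proof :** Suppose that $x=x_i$ is admissible, and let $h=h(x)$. Let $\bar\lambda$ be the largest $\lambda\in[0,1/L]$ such that $x+\lambda h\in X$. Since $c\ge0$ in (3.3), Assumption 2.1(i) gives, for $\lambda\in[0,\bar\lambda]$,

$$F_x(x+\lambda h)\le\max_{(c,w)}\{\,-c+\lambda\langle w,h\rangle+\tfrac12L\lambda^2\|h\|^2\,\}\le\lambda\theta(x).$$

In particular, $g(x+\bar\lambda h)\le g_+(x)$. Hence $x+\bar\lambda h$ is interior to $X$, which forces $\bar\lambda=1/L$. It follows that $\lambda_i\ge\beta/L$ and $F_{x_i}(x_{i+1})\le-\kappa\delta_i$. This gives (3.6a-b) and shows that $x_{i+1}$ is admissible. The bound on the step follows from Lemma 3.1(i). ■

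## 4. RATE OF CONVERGENCE AND STEERING

Given $(v,b)$, let $N(\varepsilon)$ be the supremum, over all runs, of the number of indices $i$ with $\theta(x_i)<-\varepsilon$. (We set $N(\varepsilon)=0$ if no point is admissible.) Every run satisfies the stopping test $\theta(x_i)\ge-\varepsilon$ for some $i\le N(\varepsilon)$. Our estimates of expectations come from Borel majorants and minorants, so the measurability of such suprema plays no role.

**Theorem 4.1 :** Suppose that Assumption 2.1 holds, and let

$$\Lambda\triangleq1+\frac4{\kappa\gamma}+\frac K{\kappa\tau}\Big(8GR+8\tau+\frac{2G^2}\gamma\Big). \tag{4.1a}$$

Then, for all $\varepsilon\in(0,G^2/2)$,

$$\mathbb E\,N(\varepsilon)\le\Lambda\,\Big\lceil\log_2\frac{G^2}{2\varepsilon}\Big\rceil. \tag{4.1b}$$

Furthermore,

$$\mathbb E\,\sup_{\text{runs}}\ \sum_{i=0}^\infty(2\delta_i)^{1/2}\le4\Lambda G. \tag{4.1c}$$

**Proof :** Fix $\delta>0$, and say that $i$ is *in the band* if $\delta/2<\delta_i\le\delta$. We will bound the number of such indices by a function of $(v,b)$ which does not depend on the run, and whose expectation is at most $\Lambda$.

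*(a) Feasible indices.* Consider the $Q$-convex functions

$$M^t\triangleq\max\{\psi^0-t,\ \psi\},\quad t\in\mathbb R,$$

which do not depend on $(v,b)$. If $x_i$ is feasible and $t_i\triangleq f(x_i)-b$, then

$$F_{x_i}=M^{t_i}_v-b. \tag{4.2a}$$

Thus $M^{t_i}_v(x_i)=b$, and $x_i$ is $\delta_i$-critical for $M^{t_i}_v$ by Lemma 3.1(ii).

To each feasible $i$ in the band we assign the interval $I_i=(t_i-\kappa\delta/2,\ t_i]$. By (3.6b), $I_i\subset(t_{i+1},t_i]$, and these intervals are disjoint. Since $f$ is Lipschitz continuous on $X$ with constant $G$, they lie in the fixed interval

$$I=\{\,t\mid|t-\psi^0(0)|\le GR+\tau\,\}.$$

For $t\in I_i$ we have $0\le M^t-M^{t_i}\le\delta$. Hence $x_i$ is $2\delta$-critical for $M^t_v$, and $b\in C_{2\delta}(M^t,v)$. The number of feasible indices in the band is therefore at most

$$\frac2{\kappa\delta}\,\big|\{\,t\in I\mid b\in C_{2\delta}(M^t,v)\,\}\big|. \tag{4.2b}$$

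Applying Corollary 2.1 for each $t$, we see that the expectation of (4.2b) is at most $4K(GR+\tau)/(\kappa\tau)$.

*(b) Infeasible indices.* To each infeasible $i$ in the band we assign $J_i=(g(x_i)-\kappa\delta/2,\ g(x_i)]$. By (3.6a), $J_i\subset(g(x_{i+1}),g(x_i)]$, and these intervals are disjoint. They lie in $(-\kappa\delta/2,\infty)$, and also in

$$J=\{\,u\mid|u-\psi(0)|\le GR+\tau\,\}.$$

Suppose that $u\in J_i$ and $u\ge2\delta/\gamma$. Then Lemma 3.1(i) gives $\mu_i\le\delta/(\gamma u)\le\frac12$. By Lemma 3.1(iii), $x_i$ is $D(u)$-critical for $\psi_v$, where

$$D(u)\triangleq2\delta+\frac{4G^2\delta^2}{\gamma^2u^2}.$$

Since $|b+u-\psi_v(x_i)|=g(x_i)-u\le\delta$, it follows that $b+u\in C_{D(u)}(\psi,v)$. The parts of the intervals $J_i$ below $2\delta/\gamma$ have total length at most $\kappa\delta/2+2\delta/\gamma$. Hence the number of infeasible indices in the band is at most

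$$1+\frac4{\kappa\gamma}+\frac2{\kappa\delta}\,\big|\{\,u\in J\mid u\ge2\delta/\gamma,\ b+u\in C_{D(u)}(\psi,v)\,\}\big|. \tag{4.3a}$$

By Corollary 2.1, the expectation of the last term is at most

$$\frac K{\kappa\tau\delta}\int_{J\cap[2\delta/\gamma,\infty)}D(u)\,du\le\frac K{\kappa\tau}\Big(4(GR+\tau)+\frac{2G^2}\gamma\Big). \tag{4.3b}$$

*(c)* The bounds in (a) and (b) add up to $\Lambda$. By Lemma 3.1(i), the bands with $\delta=2^{-k}G^2/2$, $k=0,1,\dots$, contain every index with $\delta_i>0$. The first $\lceil\log_2(G^2/(2\varepsilon))\rceil$ of them contain every index with $\delta_i>\varepsilon$, which proves (4.1b). Finally, the left hand side of (4.1c) is at most $\Lambda G\sum_{k\ge0}2^{-k/2}\le4\Lambda G$. ■

Proposition 2.1 now yields the following result.

**Corollary 4.1 :** Suppose that Assumption 2.1 holds and that $\alpha,\beta,\gamma$ are fixed. If $Q$ has at most $d$ eigenvalues larger than $\sigma/(nR)$, then $\Lambda$ is at most $(1+4nR\|Q\|/\sigma)^d$ times a fixed polynomial in $n$, $L$, $G$, $R$, $1/\sigma$ and $1/\tau$. ■

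Next we turn to steering. In [Pol.2], the value of $\gamma$ which ensures feasibility depends on the strong convexity constant and on an optimal multiplier. The following lemma takes the place of both.

**Lemma 4.1 :** Suppose that Assumption 2.1 holds, that $\Delta>0$, and that $b\notin C_\Delta(\psi,v)$. If $x\in X$, $g(x)\le\Delta$ and $\delta(x)\le\Delta/4$, then

$$\mu(x)\ge\underline\mu\triangleq\min\{\,\tfrac12,\ (\Delta/8)^{1/2}/G\,\}. \tag{4.4}$$

**Proof :** Suppose that $\mu(x)<\underline\mu$. Then $x$ is $\Delta$-critical for $\psi_v$ by Lemma 3.1(iii), and $g(x)\ge-2\delta(x)$ by Lemma 3.1(i). Hence $|b-\psi_v(x)|=|g(x)|\le\Delta$, which contradicts $b\notin C_\Delta(\psi,v)$. ■

**Theorem 4.2 :** Suppose that Assumption 2.1 holds and that $\gamma\ge2/\kappa$. Let $\Delta=8G^2/(\kappa\gamma)^2$. Then, with probability at least

$$1-\frac{4KG^2}{\tau\kappa^2\gamma^2}, \tag{4.5}$$

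the following statements hold for every run.

(i) If $g(x_i)\le\Delta$, then $x_k$ is feasible for all $k\ge i+\lceil4/\kappa\rceil$.

(ii) If $x_i$ is feasible and $\delta_i\le\Delta/4$, then the multiplier $(1-\mu_i)/\mu_i$ is at most $\kappa\gamma$.

**Proof :** By Corollary 2.1, $b\notin C_\Delta(\psi,v)$ with at least the probability (4.5). On this event Lemma 4.1 applies with $\underline\mu=1/(\kappa\gamma)$, which proves (ii).

Now let $0<g(x_i)\le\Delta$. If $\delta_i\le\Delta/4$, then $\kappa\delta_i\ge\kappa\mu_i\gamma g(x_i)\ge g(x_i)$, and $x_{i+1}$ is feasible by (3.6a). Otherwise, $g$ decreases by more than $\kappa\Delta/4$. Since feasibility is preserved once it is attained, (i) follows. ■

Note that $\Lambda$ decreases with $\gamma$, so a large steering parameter does not weaken (4.1b). Our last result on rates concerns the iterates themselves.

**Theorem 4.3 :** Suppose that Assumption 2.1 holds, and let $\gamma>0$. Then, with probability one, every run converges R-linearly. Its limit $x^*$ is either a KKT point of $\mathbf P(v,b)$, or an infeasible point with $0\in\partial g(x^*)$.

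**Proof :** Let $p(z,\mu)$ and $a(z,\mu)$ be the maps of Section 2 for $\Phi=\mu\psi^0+(1-\mu)\psi$, with $\mu\in[0,1]$. The problem (2.5a) is strongly concave and $\psi^0-\psi$ is Lipschitz continuous on $X$. Hence $p$ is Lipschitz continuous in $(z,\mu)$, and the map

$$T(z,\mu)\triangleq\big(\,a(z,\mu),\ \psi(p(z,\mu))-\langle a(z,\mu),p(z,\mu)\rangle\,\big)$$

is locally Lipschitz continuous.

Call a value *regular* for a map if the map is differentiable, with nonsingular derivative, at every preimage. For a locally Lipschitz map between spaces of equal dimension, almost every value is regular, by Rademacher's theorem and the area formula [Eva.1]. Hence, with probability one:

(a) $v$ is regular for $a(\cdot,0)$ and for $a(\cdot,1)$;

(b) $(v,b)$ is regular for $T$ on $\mathbb R^n\times(0,1)$, and is not in the null set $T(\mathbb R^n\times\{0,1\})$;

(c) $b\notin C_\Delta(\psi,v)$ for some $\Delta>0$, by Corollary 2.1;

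(d) $\sum_i\delta_i^{1/2}<\infty$ for every run, by (4.1c).

Fix such a pair $(v,b)$ and a run. By (d) and Lemma 3.2, $x_i\to x^*\in X$, and $\delta(x^*)=0$. If $g(x^*)\le0$, then $\mu(x^*)>0$ by Lemma 4.1, so $x^*$ is a KKT point. Otherwise $\mu(x^*)=0$ by Lemma 3.1(i), and (3.4) gives $0\in\partial g(x^*)$.

We may assume that every $\delta_i>0$, since otherwise the run is eventually constant. We claim that

$$\|x_i-x^*\|=O(\delta_i^{1/2}). \tag{4.6}$$

Let $z_i=v+2Ax_i$ and $z^*=v+2Ax^*$. By Lemmas 3.1(ii) and 2.1(ii), both $p(z_i,\mu_i)-x_i$ and $a(z_i,\mu_i)-v$ are $O(\delta_i^{1/2})$. If (4.6) fails, then there is a subsequence along which $\delta_i^{1/2}=o(\|z_i-z^*\|)$ and $\mu_i\to\mu^*$.

*Case (i):* $g(x^*)\ne0$. By Lemma 3.1(i), $\mu^*\in\{0,1\}$ and $\mu_i-\mu^*=O(\delta_i)$. Thus $a(z^*,\mu^*)=v$ and $a(z_i,\mu^*)-v=o(\|z_i-z^*\|)$, which contradicts (a).

*Case (ii):* $g(x^*)=0$. Then $T(z^*,\mu^*)=(v,b)$, so $\mu^*\in(0,1)$ by (b). Lemma 3.1(i) now gives $|g(x_i)|=O(\delta_i)$. Thus $T(z_i,\mu_i)-(v,b)=o(\|z_i-z^*\|)$, which contradicts (b).

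This proves (4.6). Setting $x'=x^*$ in the inequality provided by Lemma 3.1(ii), we obtain

$$\mu_i[f(x_i)-f(x^*)]+(1-\mu_i)[g(x_i)-g(x^*)]\le O(\delta_i). \tag{4.7}$$

If the run becomes feasible, let $r_i=f(x_i)-f(x^*)$. For large $i$ we have $\mu_i\ge\underline\mu$, and the second term in (4.7) is at least $(1-\mu_i)g(x_i)\ge-\delta_i$. Hence $r_i=O(\delta_i)$.

If the run remains infeasible, let $r_i=g(x_i)-g(x^*)$. When $g(x^*)=0$, Lemmas 3.1(i) and 4.1 give $r_i\le\delta_i/(\gamma\underline\mu)$ for large $i$. When $g(x^*)>0$, we have $\mu_i=O(\delta_i)$, and (4.7) again gives $r_i=O(\delta_i)$.

In every case, $0\le r_{i+1}\le r_i-\kappa\delta_i$ for large $i$, by (3.6a-b). Therefore $r_i$ and $\delta_i\le r_i/\kappa$ decay geometrically, and so does $\|x_{i+1}-x_i\|$. ■

## 5. LOWER BOUNDS

In this section, $n\ge2$, $X=[-1,1]^n$, $V=[-\sigma,\sigma]^n$ with $\sigma\le1$, and $\tau=1$. Coordinates are written as superscripts. For diagonal $Q$,

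$$W=\det(I+2Q/\sigma). \tag{5.1}$$

Raising every diagonal entry which is below $\sigma/n$ to that value multiplies $W$ by at most $e^2$.

**Theorem 5.1 :** There is an absolute constant $C$ with the following properties. In each case there exists a problem which satisfies Assumption 2.1 with $L\le Cn(1+\|Q\|)$ and $G\le Cn^2$, and for which the stated bound holds for all $\alpha,\beta,\gamma$.

(i) For any $Q=\operatorname{diag}(q_1,\dots,q_n)$ with $q_1\ge\dots\ge q_n\ge\sigma/n$,

$$\liminf_{\varepsilon\to0}\frac{\mathbb E\,N(\varepsilon)}{\ln(1/\varepsilon)}\ge\frac{\det(I+2Q/\sigma)}{4e\,(\sigma+2q_n)}. \tag{5.2a}$$

(ii) For any integers $2\le d\le n$ and $\ell\ge16$, with a matrix $Q$ of rank $d$ and norm at most $C\sigma\ell$,

$$N(\varepsilon)\ge\ell^{\,d-1}/(8\sigma)\quad\text{for every }(v,b)\text{ and every }\varepsilon<8\sigma^2\ell^{\,2-2d}. \tag{5.2b}$$

**Proof :** Let $\nu=1-1/(4n)$. In both cases we use the $2n$ affine constraints whose maximum is

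$$\psi(x)=8n(n+3)\big(\|x\|_\infty-(1+\nu)/2\big).$$

Since $|\langle v,x\rangle+b|\le n\|x\|_\infty+1$, we have $g>0$ when $\|x\|_\infty\ge1$, and $g\le-2$ on $X'=[-\nu,\nu]^n$. Hence every point of $X'$ is feasible and admissible.

The cost will be differentiable. Let $\mathbf e_n$ be the last coordinate vector, and let $0<r\le\frac12$. By a *ramp of slope $r$* we mean a segment which crosses $X'$ in the direction $\mathbf e_n$, and on which $\nabla f=-r\mathbf e_n$.

Suppose that $x$ and $x+r\mathbf e_n$ lie on such a ramp. The cost term in (3.3) is minimized at $h=r\mathbf e_n$, with value $-r^2/2$. At this $h$, the constraint terms are at most $-2+r^2/2$. Thus $h(x)=r\mathbf e_n$ and $\theta(x)=-r^2/2$. The unit step is accepted, because $F_x(x+h)=-r^2$. Starting at the end of the ramp where $x^n=-\nu$, we obtain

$$N(\varepsilon)\ge\lfloor2\nu/r\rfloor\ge1/r\quad\text{whenever }\varepsilon<r^2/2. \tag{5.3}$$

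(i) For $k<n$, let $m_k=\lceil q_k/\sigma\rceil$. We define a continuous, piecewise linear function $\zeta_k:\mathbb R\to[-\sigma,\sigma]$, constant on each side of $[-\nu,\nu]$. On $[-\nu,\nu]$ it first rises from $-\sigma$ to $\sigma$. Then, $m_k$ times, it falls by $2\nu^3q_k/m_k\le2\sigma$ and rises back to $\sigma$.

The falling pieces have slope $-\nu q_k$, and hence total length $2\nu^2$. The rising pieces fill the remaining length $\nu/(2n)$ with a common slope, which is at most $5n(\sigma+q_k)$. The total variation of $\zeta_k$ is $2\sigma+4\nu^3q_k$.

The *core* of a rising or falling piece is the concentric closed interval whose length is $\nu$ times that of the piece. A *cell* is a product of cores, one for each $k<n$. Choose smooth functions $\omega_k$, constant on each core, such that $\omega(x)=\sum_{k<n}\omega_k(x^k)$ takes distinct values on distinct cells. After scaling down, we may assume that on $X$ we have $|\omega|\le\sigma/2$, and that $x^n\omega(x)$ has gradient of norm at most 1 and Hessian of norm at most $(1-\nu)\sigma/n$. Let

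$$\psi^0(x)=\sum_{k<n}\int_0^{x^k}\zeta_k(t)\,dt+x^n\omega(x). \tag{5.4}$$

Since $\zeta_k'\ge-\nu q_k$ and $Q\succeq(\sigma/n)I$, this function is $Q$-convex. The bounds on $L$ and $G$ follow from the bounds on the slopes and values of the $\zeta_k$.

Call a cell *active* if it contains a point with $\zeta_k(x^k)=v^k$ for all $k<n$. The expected number of cores containing a solution of the $k$-th equation is

$$\nu\,(2\sigma+4\nu^3q_k)/(2\sigma)\ge\nu^4(1+2q_k/\sigma).$$

The $v^k$ are independent and $\nu^{4(n-1)}\ge1/e$. Hence the expected number of active cells is at least $e^{-1}\prod_{k<n}(1+2q_k/\sigma)$.

Let $r_0\in(0,\sigma/2]$ be smaller than all the differences between the values of $\omega$ on distinct cells. An active cell on which $\omega=s$ provides a ramp of slope $v^n-s$ whenever $v^n\in(s,s+r_0]$. These intervals are disjoint and lie in $[-\sigma,\sigma]$. Moreover, $v^n$ is independent of the set of active cells. Hence (5.3) gives, for small $\varepsilon$,

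$$\mathbb E\,N(\varepsilon)\ge\frac1e\prod_{k<n}(1+2q_k/\sigma)\cdot\frac1{2\sigma}\int_{\sqrt{2\varepsilon}}^{r_0}\frac{dr}r,$$

which implies (5.2a).

(ii) Fix a smooth nondecreasing function $\chi$ such that $\chi(t+1)=\chi(t)+1$, and $\chi=0$ on $[-\frac14,\frac14]$. Let

$$\psi^0(x)=-\frac\sigma{2\pi\ell}\sum_{k<d}\cos(4\pi\ell x^k)+x^n\Big(4\sigma\sum_{k<d}\ell^{-k}\chi(2\ell x^k)-2\sigma\Big)+\sum_{d\le k<n}(x^k)^2. \tag{5.5}$$

The first two terms involve only $d$ variables. On $X$, their Hessian has diagonal entries $O(\sigma\ell)$, entries $O(\sigma\ell^{1-k})$ in positions $(k,n)$ and $(n,k)$, and zeros elsewhere. Its norm is therefore $O(\sigma\ell)$, and we take $Q$ to be the corresponding multiple of the projection onto these variables. All first partial derivatives of $\psi^0$ are $O(1)$ on $X$.

For $k<d$ and any $j_k\in\{0,\dots,\ell-1\}$, the equation $2\sigma\sin(4\pi\ell x^k)=v^k$ has a solution with $|2\ell x^k-j_k|\le1/12$. For $d\le k<n$, set $x^k=v^k/2$. All these coordinates lie in $[-\frac12,\frac12]$. For every $x^n$, we then have

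$$\nabla f=-(v^n-s)\mathbf e_n,\qquad s=4\sigma\sum_{k<d}j_k\ell^{-k}-2\sigma.$$

The possible values of $s$ form a grid of spacing $\rho=4\sigma\ell^{1-d}\le\sigma/4$ in $[-2\sigma,2\sigma)$. Hence some choice of the $j_k$ gives a ramp of slope $r\in[\rho,2\rho)$, and (5.2b) follows from (5.3). ■

**Remark 5.1 :** For the problems in (i) and fixed $\alpha,\beta,\gamma$, the bounds (4.1b) and (5.2a) differ only by a factor polynomial in $n$, $\|Q\|$ and $1/\sigma$. Part (ii) shows that the exponential dependence on the rank is not caused by rare perturbations. Both parts use a starting point which depends on $v$, as the definition of $N(\varepsilon)$ allows. We make no claim of sharpness for a starting point fixed in advance, or for other algorithms. ■

## 6. CONCLUSION

For problems with Lipschitz continuous gradients and a bounded level set of the constraint violation, the rate and steering theory of Polak and He has a probabilistic counterpart which needs neither convexity nor a constraint qualification. After the perturbation (1.2), each additional binary digit of stationarity costs at most $\Lambda$ iterations in expectation. Apart from polynomial factors, the price of nonconvexity is bounded by the single volume ratio $W$, and Theorem 5.1 gives problems on which this price is paid from the worst starting point.
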